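# ON THE NORMS BUILT FROM EUCLIDEAN ONES BY ADDITION AND LEVEL ADDITION: DENSITY AND ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Two norms on $\mathbb R^n$ can be combined by adding their values or by adding their level sets. We ask how well an arbitrary norm can be approximated by finite combinations of Euclidean norms. These combinations are dense if and only if $n\le 3$. Nevertheless, the worst relative error is $O(1/\sqrt n)$, and this order is exact when $n$ runs through the powers of $4$. If Euclidean balls which are not centered at the origin are admitted, density holds in every dimension.*

Keywords: Level sum, inverse sum, Minkowski addition, polarity, mutually unbiased bases.

## 1. INTRODUCTION

Let $f$ and $g$ be two norms on $X=\mathbb R^n$. Their sum $f+g$ is again a norm, and so is their *level sum*

$$x\in X\mapsto [f\Delta g](x):=\inf_{v\in X}\{f(x-v)\vee g(v)\},\tag{1.1}$$

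where $\vee$ stands for the maximum. Seeger and Volle [14, Section 2.2] showed that (1.1) connects the epigraph mappings of $f$ and $g$ in parallel, just as $f+g$ connects them in series. This suggests a synthesis problem: which norms can be built by such connections from the simplest components?

A norm is called *Euclidean* if it derives from some inner product. Let $\mathcal S_n$ be the smallest set which contains all Euclidean norms on $X$ and is stable under $+$ and $\Delta$. No bound is put on the length or the depth of the expressions. This class appears in several contexts.

*Example 1.1 (on sharing a task):* Suppose two machines need the times $f(x)$ and $g(x)$ to process a task $x$. Passing through both takes the time $[f+g](x)$. Splitting the task between them in the best way takes the time $[f\Delta g](x)$; compare [14, Example 1.3]. Thus $\mathcal S_n$ describes the series-parallel networks of Euclidean machines.

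*Example 1.2 (on zonoids):* With $\Delta$ alone one obtains, in the limit, the norms whose unit ball is a zonoid. With $+$ alone one obtains their duals, the norms of subspaces of $L^1$ [2]. For $n\ge3$ both classes are nowhere dense, and the distortion needed to reach an arbitrary norm from either one grows like $\sqrt n$.

*Example 1.3 (on continued fractions and means):* The continued fractions of convex bodies of [8, 9], and the geometric mean of Milman and Rotem [7], are defined by iterating Minkowski addition and polarity. When the data are centered ellipsoids, every iterate is the unit ball of a member of $\mathcal S_n$.

We measure relative errors by the metric

$$d(f,g):=\sup_{x\ne0}\Big|\log\frac{f(x)}{g(x)}\Big|,$$

and we study the worst error over all norms $f$ on $X$,

$$\delta_n:=\sup_f\ \inf_{g\in\mathcal S_n}d(f,g).$$

Our main result (Propositions 2.2 and 5.2) is the pair of estimates

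$$\delta_n\le\frac1{\sqrt n}\quad\text{for all }n\geq 4,\qquad\quad \delta_n\ge\frac1{1000\sqrt n}\quad\text{for }n=4^k,\ k\ge3.\tag{1.2}$$

The lower bound holds for an explicit norm. We also prove that

$$\delta_n=0\iff n\le3\tag{1.3}$$

(Proposition 3.2 and Corollary 4.1). For the values $n\ge4$ not covered by the second part of (1.2), positivity is the only lower bound we obtain. Section 6 shows that the error disappears in every dimension if the components are allowed to be asymmetric.

The closest earlier work concerns a single operation. Shephard [15, 16] showed that indecomposable polytopes obstruct approximation by Minkowski sums when $n\ge3$; see also [11, Chapter 3] and [12]. That obstruction does not persist when the two operations alternate without limit, as the case $n=3$ of (1.3) shows. Direct and inverse addition of convex sets are studied in [10] and [13], but we know of no earlier treatment of the class they generate together. We borrow the linear description of summands from Meyer [6], chains of triangles from Shephard [15], and the use of Euler's relation from Smilansky [17]. The quadratic form of Section 4.2 is in the spirit of Tartar [18]. The trace norm estimate which ends Section 5 is a standard tool for sign matrices [5].

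## 2. GENERAL PROPERTIES AND AN UPPER BOUND

### 2.1. Unit balls and duality

The standard inner product and its norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Symmetry always refers to the origin. For a norm $f$, put $B_f:=\{f\le1\}$ and let $f^\circ$ be the dual norm, whose unit ball is the polar $B_f^\circ$. The infimum in (1.1) is attained, so by [14, Section 2.1],

$$B_{f\Delta g}=B_f+B_g,\qquad (f\Delta g)^\circ=f^\circ+g^\circ,\qquad (f+g)^\circ=f^\circ\Delta g^\circ.\tag{2.1}$$

It follows that $\mathcal S_n$ is stable under duality. It is also stable under positive multiples and invertible linear changes of variable. All these operations, as well as $+$ and $\Delta$, are continuous for $d$. They therefore preserve the closure $\operatorname{cl}\mathcal S_n$.

Let $\mathcal K_n$ be the set of all Hausdorff limits of balls $B_f$ with $f\in\mathcal S_n$. Its members with nonempty interior are exactly the unit balls of the norms in $\operatorname{cl}\mathcal S_n$. The class $\mathcal K_n$ is closed and stable under Minkowski addition. It is stable under every linear map of $X$, since invertible maps are dense.

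### 2.2. The role of a spare dimension

PROPOSITION 2.1: *Every symmetric compact convex set with empty interior in $X$ belongs to $\mathcal K_n$.*

*Proof:* Let $f\in\operatorname{cl}\mathcal S_n$ and $b\ne0$. The norms

$$f+\big(k^2\langle b,\cdot\rangle^2+k^{-2}|\cdot|^2\big)^{1/2}$$

lie in $\operatorname{cl}\mathcal S_n$, and their unit balls tend to $B_f\cap b^\perp$ as $k\to\infty$. Hence $B_f\cap b^\perp\in\mathcal K_n$.

Put $X_0:=\{x_n=0\}$. Suppose $K\in\mathcal K_n$ is a neighborhood of $0$ in $X_0$, and let $a\in X_0$. The cylinder $K+[-e_n,e_n]$ belongs to $\mathcal K_n$ and has interior points. Intersect it with the hyperplane $\{x_n=\langle a,x\rangle\}$ and project orthogonally onto $X_0$. This gives

$$K\cap\{|\langle a,\cdot\rangle|\le1\}\in\mathcal K_n.$$

Starting from a large ball of $X_0$ and repeating this step, one reaches every symmetric polytope which spans $X_0$. The general case follows by limits and rotations. ■

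### 2.3. Approximation of an arbitrary norm

We use John's theorem [1, Lecture 3] in the following form. After a linear change of variable, a symmetric convex body $K$ contains the ball $\{|\cdot|\le1\}$, and there are unit vectors $x_i$ and weights $c_i>0$ such that

$$\sum_i c_i=1,\qquad\sum_i c_i\,x_ix_i^T=\frac1n\,\mathrm{Id},\qquad|\langle x_i,\cdot\rangle|\le1\ \text{ on }K.$$

PROPOSITION 2.2: *For all $n\ge2$, one has*

$$\delta_n\le\frac12\log\frac{\sqrt n}{\sqrt n-1}.$$

*In particular, $\delta_n\le1/\sqrt n$ for $n\ge4$.*

*Proof:* Put $K=B_f$ in the above position, and let $\pi_i:=\mathrm{Id}-x_ix_i^T$. By Proposition 2.1, the set $L:=\sum_ic_i\pi_iK$ belongs to $\mathcal K_n$. Since $\sum_i c_i\pi_i=(1-1/n)\mathrm{Id}$, it contains $(1-1/n)K$.

On the other hand, $\pi_iK\subset K+[-x_i,x_i]$. The support function of $\sum_ic_i[-x_i,x_i]$ satisfies

$$\sum_ic_i|\langle x_i,y\rangle|\le\Big(\sum_ic_i\langle x_i,y\rangle^2\Big)^{1/2}=\frac{|y|}{\sqrt n}.$$

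Therefore

$$(1-1/n)K\subset L\subset(1+1/\sqrt n)K.$$

The ratio of the two factors is $\sqrt n/(\sqrt n-1)$, so a suitable multiple of the norm with unit ball $L$ gives the bound. ■

*Remark 2.1:* If $f$ is invariant under sign changes of the coordinates, the coordinate projections give $(1-1/n)K\subset L\subset K$. The error is then $O(1/n)$, so such norms cannot yield the lower bound in (1.2).

## 3. SYNTHESIS IN DIMENSION THREE

Let $P$ be a symmetric polytope with interior points. Let $V$ contain one point from each pair of opposite vertices of $P$, and define $W$ in the same way for $P^\circ$. Call $(u,v)\in W\times V$ *incident* if $|\langle u,v\rangle|=1$. Consider the linear system

$$\langle u,\zeta_v\rangle=\beta_u\langle u,v\rangle\quad\text{for all incident }(u,v),\tag{3.1}$$

with unknowns $\zeta_v\in X$ and $\beta_u\in\mathbb R$. It has the trivial solutions $\zeta_v=\lambda v$, $\beta_u=\lambda$. We say that $P$ is *rigid* if there are no others.

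Extend a solution to all vertices by $\zeta_{-v}:=-\zeta_v$. The normals of the facets containing an edge $[v,v']$ span $(v-v')^\perp$. Hence $\zeta_v-\zeta_{v'}$ is a multiple of $v-v'$, and we call the coefficient the *factor* of the edge. Three edges forming a triangle have the same factor. If the edges of a connected graph through all the vertices have a common factor $\lambda$, then $\zeta_v-\lambda v$ is constant and odd, so the solution is trivial.

The next statement is the symmetric version of a classical fact (*cf.* [6]).

PROPOSITION 3.1: *If $P$ is not rigid, then $P=P_1+P_2$, where $P_1$ and $P_2$ are symmetric polytopes with fewer faces than $P$.*

*Proof:* Take a nontrivial solution, with least and greatest factors $\lambda<\mu$. Put

$$\zeta^1_v:=\frac{\zeta_v-\lambda v}{\mu-\lambda},\qquad\zeta^2_v:=\frac{\mu v-\zeta_v}{\mu-\lambda},$$

and let $P_i$ be the convex hull of the points $\pm\zeta^i_v$. Both families have nonnegative factors, and each has a zero factor.

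Suppose the vertex $v$ maximizes a linear form on $P$. Every vertex is joined to $v$ by an edge path along which this form does not decrease. Hence $\zeta_v^i$ maximizes the form on $P_i$. Since $\zeta_v^1+\zeta_v^2=v$, the support functions add up, and $P=P_1+P_2$.

The normal fan of a sum refines the normal fan of each summand. Here the refinement is strict, because the two ends of an edge with zero factor give the same vertex of $P_i$. Thus $P_i$ has fewer faces. ■

PROPOSITION 3.2: *Every symmetric polytope in $\mathbb R^3$ is obtained from symmetric segments by finitely many Minkowski additions and polarities, the latter applied to polytopes with interior points. Moreover, $\delta_n=0$ for $n\le3$.*

*Proof:* A symmetric polytope of dimension at most two is a sum of symmetric segments. Let $P$ have dimension three, with $k_0$ vertices, $k_1$ edges and $k_2$ facets. There are $2k_1$ vertex-facet incidences, so (3.1) has $k_1=k_0+k_2-2$ equations. It has $(3k_0+k_2)/2$ unknowns. Its solution space thus has dimension at least

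$$2+\frac{k_0-k_2}2.$$

Polarity exchanges $k_0$ and $k_2$, so $P$ or $P^\circ$ is not rigid. These two polytopes have the same number of faces. The first assertion follows from Proposition 3.1 by induction on that number.

Consequently, for $n\le3$, the closed class $\mathcal K_n$ contains all symmetric polytopes, and hence all symmetric convex bodies. ■

## 4. OBSTRUCTIONS TO SYNTHESIS

### 4.1. Configurations and traps

To handle expressions of arbitrary depth, we follow finitely many points of the unit ball and of its polar from an expression down to one of its terms.

Fix two finite index sets $V$ and $W$. A *configuration* is a pair $w=(z,y)\in X^V\times X^W$. It is *admissible* if $|\langle y_u,z_v\rangle|\le1$ for all $u,v$. A norm $f$ *fits* $w$ if

$$f(z_v)\le1\quad\text{and}\quad f^\circ(y_u)\le1\qquad\text{for all }u,v.$$

In that case $w$ is admissible. A *path of the first kind* is a map

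$$t\in[0,1]\mapsto w(t)=\Big(tz'_v+(1-t)z''_v,\ \frac{y_u}{ta_u+(1-t)b_u}\Big)_{v,u},\qquad a_u,b_u>0.\tag{4.1}$$

Paths of the *second kind* are defined by exchanging the roles of $z$ and $y$. A path is admissible if all its points are. A set $\Omega$ of admissible configurations is a *trap* if every admissible path, of either kind, which meets $\Omega$ has an endpoint in $\Omega$.

PROPOSITION 4.1: *Let $\Omega$ be a trap. If some member of $\mathcal S_n$ fits a configuration in $\Omega$, then some Euclidean norm fits a configuration in $\Omega$.*

*Proof:* Suppose $f\Delta g$ fits $(z,y)\in\Omega$. By (2.1), one can write $z_v=(z_v'+z_v'')/2$ with $z'_v\in2B_f$ and $z''_v\in2B_g$. Since $f^\circ(y_u)+g^\circ(y_u)\le1$, there are positive numbers $a_u,b_u$ with

$$a_u\ge2f^\circ(y_u),\qquad b_u\ge2g^\circ(y_u),\qquad a_u+b_u=2.$$

Then $|\langle y_u,z'_v\rangle|\le a_u$ and $|\langle y_u,z''_v\rangle|\le b_u$, so the path (4.1) is admissible. It passes through $(z,y)$ at $t=1/2$. Moreover, $f/2$ fits $w(1)$ and $g/2$ fits $w(0)$. Hence one of these two norms fits a configuration in $\Omega$.

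The case of $f+g$ is dual and uses a path of the second kind. Multiplying a member of $\mathcal S_n$ by a positive constant does not change the length of its expression, so induction on the length completes the proof. ■

We shall need a local form of (4.1). Let $0<t_0<1$ and write now $(z,y)=w(t_0)$. Then

$$w(t_0+s)=\Big(z_v+s\zeta_v,\ \frac{y_u}{1+s\beta_u}\Big)_{v,u}\tag{4.2}$$

for suitable $\zeta\in X^V$ and $\beta\in\mathbb R^W$. Call $(\lambda z,y/\lambda)$, with $\lambda>0$, a *rescaling* of $(z,y)$. Given $c\in\mathbb R$, rescale (4.2) by $\lambda=1/(1+cs)$ and take $s/(1+cs)$ as the new local parameter. One obtains again (4.2), with the substitution

$$(\zeta_v,\beta_u)\mapsto(\zeta_v-cz_v,\ \beta_u-c).\tag{4.3}$$

This substitution is therefore allowed when testing for a local extremum of a function which is invariant under rescalings.

### 4.2. Failure of density from dimension four on

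PROPOSITION 4.2: *Let $n\ge2$, and let $p$ be a norm whose unit ball $P$ is a polytope. If $P$ and $P^\circ$ are both rigid, then $p\notin\operatorname{cl}\mathcal S_n$.*

*Proof:* Take $V$ and $W$ as in Section 3, and let $w_0$ be the configuration $z_v=v$, $y_u=u$. Fix $v_0\in V$ and $u_0\in W$. For configurations with $z_{v_0}\ne0$, define

$$\tau:=\frac{|z_{v_0}|}{|v_0|},\qquad\kappa(w):=(z/\tau,\tau y)-w_0,\qquad\Sigma(w):=\sum_{(u,v)\text{ incident}}\big(1-\langle u,v\rangle\langle y_u,z_v\rangle\big).$$

The maps $\kappa$ and $\Sigma$ are smooth, invariant under rescalings, and zero at $w_0$.

*Step 1: a quadratic form.* Consider the following subspaces of $X^V\times X^W$:

$$L:=\{(\zeta,\eta):\langle u,\zeta_v\rangle+\langle\eta_u,v\rangle=0\ \text{ for all incident }(u,v)\},$$

$$E_1:=\{(\zeta,(-\beta_uu)_u):\beta_{u_0}=0\},\qquad E_2:=\{((-\beta_vv)_v,\eta):\beta_{v_0}=0\}.$$

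Rigidity of $P$ and $P^\circ$ gives $L\cap E_1=L\cap E_2=\{0\}$. Let $T$ be the derivative of $\kappa$ at $w_0$. For every $\omega$, the vector $T\omega-\omega$ is a multiple of $((v)_v,(-u)_u)\in L$. Hence $T$ is injective on $E_i$, and $L\cap TE_i=\{0\}$.

Choose linear projections $\pi_i$ onto $L$ which vanish on $TE_i$, and put

$$q(\omega):=|\omega|^2-2\langle\pi_1\omega,\pi_2\omega\rangle.$$

Then $q=|\cdot|^2$ on $TE_1\cup TE_2$, and $q=-|\cdot|^2$ on $L$. Define $G:=q\circ\kappa-\varepsilon\Sigma$, with $\varepsilon>0$ to be chosen.

*Step 2: behaviour along paths.* Consider a curve (4.2) based at $w_0$, with $\beta_{u_0}=0$ and $|(\zeta,\beta)|=1$. Its tangent $\omega$ is a nonzero vector of $E_1$. So the second derivative of $q\circ\kappa$ along it, at $s=0$, is $2|T\omega|^2>0$. The same holds for the second kind, with $\beta_{v_0}=0$.

By compactness, one can fix $\varepsilon$ so that these second derivatives remain positive for $G$. They then remain positive for all base points near $w_0$. By invariance under rescalings, there is $\rho_0\in\,]0,|u_0|[$ such that

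$$\frac{d^2}{ds^2}\Big|_{s=0}G>0\tag{4.4}$$

along all curves of either kind based in $\mathcal O:=\{|\kappa|<\rho_0\}$, provided $(\zeta,\beta)\neq0$ and $\beta$ vanishes at the distinguished index.

*Step 3: a strict maximum.* We claim that, after decreasing $\rho_0$,

$$G(w)\le-\tfrac12|\kappa(w)|^2\quad\text{for all admissible }w\in\mathcal O.\tag{4.5}$$

Otherwise, after rescaling, there are admissible $w_k=w_0+\omega_k$ with $0\ne\omega_k=\kappa(w_k)\to0$ and $G(w_k)>-|\omega_k|^2/2$. This forces $\Sigma(w_k)=O(|\omega_k|^2)$. The terms of $\Sigma(w_k)$ are nonnegative, so each of them is $O(|\omega_k|^2)$. Their linear parts are, up to sign, the forms defining $L$. Thus every cluster point of $\omega_k/|\omega_k|$ lies in $L$, and

$$G(w_k)/|\omega_k|^2\le q(\omega_k)/|\omega_k|^2\to-1,$$

a contradiction.

*Step 4: the trap.* For $0<\rho<\rho_0$, let $\Omega$ be the set of admissible $w\in\mathcal O$ with $G(w)\ge-\rho^2/2$. By (4.5), $\Omega\subset\{|\kappa|\le\rho\}$. On the latter set $\tau|y_{u_0}|\ge|u_0|-\rho>0$, so it has no limit point with $z_{v_0}=0$. It follows that $\Omega$ is closed.

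Let an admissible path, say of the first kind, meet $\Omega$. Let $t_0$ maximize $G(w(t))$ over the compact set $\{t:w(t)\in\Omega\}$. If $0<t_0<1$, then $t_0$ is a local maximum of $G$ along the path. Apply (4.3) with $c=\beta_{u_0}$. By (4.4), the new pair $(\zeta,\beta)$ is zero. The path then consists of rescalings of $w(t_0)$ and lies entirely in $\Omega$. So $\Omega$ is a trap.

If a norm fits a configuration in $\Omega$, then some multiple $f$ of it fits a configuration within distance $\rho$ of $w_0$. Comparing support functions gives

$$B_f\supset(1-C\rho)P,\qquad B_f^\circ\supset(1-C\rho)P^\circ,$$

with $C$ depending only on $P$. Fix $\rho$ so small that no ellipsoid satisfies these inclusions. By Proposition 4.1, no member of $\mathcal S_n$ fits a configuration in $\Omega$. But every norm with $d(f,p)\le\delta$ fits $e^{-\delta}w_0$, which lies in $\Omega$ for small $\delta>0$. ■

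COROLLARY 4.1: *For $n\ge4$, the norm $p=\|\cdot\|_\infty\vee\frac12\|\cdot\|_1$ does not belong to $\operatorname{cl}\mathcal S_n$. In particular, $\delta_n>0$.*

*Proof:* Below, $a,b,c$ denote signed coordinate vectors with distinct indices. The vertices of $P=B_p$ are the points $a+b$.

The facet $\{\langle a,\cdot\rangle=1\}$ of $P$ is a cross-polytope of dimension $n-1\ge3$. Its edges are linked by chains of triangles, so they have a common factor $\lambda_a$. The triangle $a+b$, $b+c$, $c+a$ shows that $\lambda_a=\lambda_b=\lambda_c$. Thus all the $\lambda_a$ agree. The edges considered connect all the vertices, so $P$ is rigid.

The polar is $P^\circ=\{y:|y_i|+|y_j|\le1\text{ for }i\ne j\}$. Its facet with normal $e_1+e_2$ is

$$\{y:y_1+y_2=1,\ |y_j|\le\min(y_1,y_2)\text{ for }j\ge3\}.$$

This is a bipyramid, with apices $e_1$ and $e_2$, over a cube of dimension $n-2\ge2$. Its edges are again linked by triangles, and the same holds for every facet. The facets with normals $a+b$ and $a+c$ share an edge issuing from $a$. Hence all factors agree, and $P^\circ$ is rigid. ■

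For $n=4$, the unit ball in Corollary 4.1 is the regular 24-cell.

## 5. A LOWER BOUND OF OPTIMAL ORDER

The preceding argument uses compactness and gives no rate. We now construct a trap whose size can be computed.

### 5.1. Mutually unbiased bases

Orthonormal bases of $\mathbb R^n$ are *mutually unbiased* if $|\langle a,b\rangle|=1/\sqrt n$ whenever $a$ and $b$ come from different bases. If $n$ is a power of $4$, there exist $n/2+1$ such bases, obtained from Kerdock codes [3, 4].

Throughout this section, $n=4^k\ge64$ and

$$m:=\frac n4,\qquad N:=mn=4m^2,\qquad\sigma:=\frac N{2\sqrt n},\qquad\theta:=\frac{2\sigma}5\le\frac N{40}.$$

Let $W$ be the union of $m$ of these bases, and $V$ the union of $m$ others. Each set has $N$ elements, and

$$S_{uv}:=\sqrt n\,\langle u,v\rangle\in\{-1,1\}\quad\text{for }(u,v)\in W\times V.$$

The Frobenius and operator norms of matrices are denoted by $\|\cdot\|_F$ and $\|\cdot\|_{op}$. For $u,u'\in W$, the Frobenius product of $uu^T-\mathrm{Id}/n$ and $u'u'^T-\mathrm{Id}/n$ is $\langle u,u'\rangle^2-1/n$. It vanishes for vectors from different bases. Expanding the square within each basis, one gets

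$$\Big\|\sum_{u\in W}\beta_u\big(uu^T-\mathrm{Id}/n\big)\Big\|_F\le|\beta|\quad\text{for all }\beta\in\mathbb R^W.\tag{5.1}$$

Suppose $I\subset W$ omits at most $N/25$ elements. Applying (5.1) to the indicator of $W\setminus I$ gives

$$\Big\|\sum_{u\notin I}uu^T\Big\|_{op}\le\frac m{25}+\frac{2m}5<\frac m2.$$

Since $\sum_{u\in W}uu^T=m\,\mathrm{Id}$, it follows that

$$\frac m2\,\mathrm{Id}\preceq\sum_{u\in I}uu^T\preceq m\,\mathrm{Id}.\tag{5.2}$$

The same statements hold for $V$.

### 5.2. A cost function on configurations

For an admissible configuration $w=(z,y)$ indexed by $V$ and $W$, put

$$M_{uv}:=\langle y_u,z_v\rangle,\qquad e_{uv}:=|M_{uv}-S_{uv}|=1-S_{uv}M_{uv}\in[0,2].$$

For $I\subset W$ and $J\subset V$, define

$$\Phi_{I,J}(w):=\sum_{u\in I,\,v\in J}\big[4-(S_{uv}+M_{uv})^2\big]+\theta\,(2N-|I|-|J|),\qquad\Phi:=\min_{I,J}\Phi_{I,J}.$$

The bracket equals $e_{uv}(4-e_{uv})$, so it lies between $2e_{uv}$ and $4e_{uv}$. Thus $\Phi$ measures the deviation of $M$ from $S$, when any row or column may be discarded at the price $\theta$. Let

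$$\Omega:=\{w\text{ admissible}:\Phi(w)\le\theta N/25\}.$$

Take $w\in\Omega$ and a pair $(I,J)$ attaining the minimum, and restrict $S$, $M$ and $E:=M-S$ to $I\times J$. At most $N/25$ rows and at most $N/25$ columns have been discarded. Let $A$ and $C$ be the matrices whose rows are the vectors of $I$ and of $J$. Then $S=\sqrt n\,AC^T$. By (5.2), $S$ has rank $n$, and its nonzero singular values are at least $\sqrt n\,m/2=\sigma$.

Discarding one more row or column cannot lower the cost. Hence

$$\sum_{v\in J}e_{uv}\le\frac\theta2\quad(u\in I),\qquad\sum_{u\in I}e_{uv}\le\frac\theta2\quad(v\in J).\tag{5.3}$$

The operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. Therefore

$$\|E\|_{op}\le\frac\sigma5,\qquad\sigma_n(M)\ge\frac{4\sigma}5,\tag{5.4}$$

where $\sigma_n$ denotes the $n$-th largest singular value.

PROPOSITION 5.1: *The set $\Omega$ is a trap.*

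*Proof:* The roles of $V$ and $W$ are symmetric, so consider an admissible path of the first kind which meets $\Omega$. Let $t_0$ minimize the continuous function $\Phi(w(t))$ on $[0,1]$. Then $w(t_0)\in\Omega$, and we may suppose $0<t_0<1$. Choose a minimizing pair $(I,J)$ at $w(t_0)$ and keep the above notation. Since $\Phi_{I,J}\ge\Phi$, the point $t_0$ also minimizes $\Phi_{I,J}(w(t))$.

Write the path in the form (4.2). Rescalings do not change $M$, so by (4.3) we may assume

$$\sum_{u\in I}\beta_u=0.\tag{5.5}$$

From now on, $\beta$ is restricted to $I$. Let $D:=\operatorname{diag}(\beta)$ and $H:=(\langle y_u,\zeta_v\rangle)_{I\times J}$. Along the path,

$$M(s)=(\mathrm{Id}+sD)^{-1}(M+sH)=M+s(H-DM)-s^2D(H-DM)+O(s^3).$$

The function $\|S+M(s)\|_F^2$ has a local maximum at $s=0$. So its coefficient $Q$ of $s^2$ is nonpositive. One computes

$$\begin{aligned}Q&=\|H-DM\|_F^2-2\langle D(S+M),H-DM\rangle\\&=\|H\|_F^2-2\langle H,D(S+2M)\rangle+\langle DM,D(2S+3M)\rangle.\end{aligned}$$

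The columns of $M$ and $H$ lie in the space $\{(\langle y_u,x\rangle)_{u\in I}:x\in X\}$, which has dimension at most $n$. By (5.4), this space is exactly the range of $M$. Let $\Pi$ be the orthogonal projection onto it, and put $R:=\Pi D(S+2M)$. Since $\Pi H=H$,

$$Q=\|H-R\|_F^2+\langle DM,D(2S+3M)\rangle-\|R\|_F^2.\tag{5.6}$$

We estimate the last two terms. First,

$$M_{uv}(2S_{uv}+3M_{uv})=(1-e_{uv})(5-3e_{uv})\ge5-8e_{uv}.$$

Together with (5.3), this gives

$$\langle DM,D(2S+3M)\rangle\ge(5|J|-4\theta)|\beta|^2\ge4.7\,N|\beta|^2.\tag{5.7}$$

Next, let $\Pi_0=A(A^TA)^{-1}A^T$ be the orthogonal projection onto the range of $S$. By (5.1) and (5.5), $\|A^TDA\|_F\le|\beta|$. Using (5.2) for both $A$ and $C$, and $m\ge16$, we obtain

$$\|\Pi_0DS\|_F=\sqrt n\,\big\|(A^TA)^{-1/2}(A^TDA)C^T\big\|_F\le\sqrt{2n}\,|\beta|\le\sqrt{N/8}\,|\beta|.$$

By (5.4), a unit vector in the range of $M$ has the form $M\xi$ with $|\xi|\le5/(4\sigma)$. Its distance to the range of $S$ is at most $|E\xi|\le1/4$. Thus

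$$\|\Pi(\mathrm{Id}-\Pi_0)\|_{op}=\|(\mathrm{Id}-\Pi_0)\Pi\|_{op}\le\frac14.$$

Also $\|DS\|_F^2\le N|\beta|^2$. From $e_{uv}^2\le2e_{uv}$ and (5.3), one has $\|DE\|_F^2\le\theta|\beta|^2\le N|\beta|^2/40$. The decomposition

$$R=3\Pi\Pi_0DS+3\Pi(\mathrm{Id}-\Pi_0)DS+2\Pi DE$$

now yields

$$\|R\|_F^2\le\Big(\frac3{\sqrt8}+\frac34+\frac2{\sqrt{40}}\Big)^2N|\beta|^2\le4.6\,N|\beta|^2.\tag{5.8}$$

From (5.6), (5.7) and (5.8),

$$0\ge Q\ge\|H-R\|_F^2+0.1\,N|\beta|^2.$$

So $\beta=0$, hence $R=0$ and $H=0$. The entries $M_{uv}$ with $(u,v)\in I\times J$ are therefore constant near $t_0$. Being rational functions of $t$, they are constant on $[0,1]$. Finally,

$$\Phi(w(0))\le\Phi_{I,J}(w(0))=\Phi_{I,J}(w(t_0))=\Phi(w(t_0)),$$

which shows that $w(0)\in\Omega$. ■

### 5.3. A norm which is hard to synthesize

PROPOSITION 5.2: *Let $n=4^k$ with $k\ge3$, let $W$ be as in Section 5.1, and put*

$$p(x):=\sqrt n\,\max_{u\in W}|\langle u,x\rangle|.$$

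*Then every $f\in\mathcal S_n$ satisfies*

$$d(f,p)>\frac1{1000\sqrt n}.$$

*Proof:* Put $\delta:=1/(1000\sqrt n)$, and suppose $d(f,p)\le\delta$. One has $p(v)=1$ for $v\in V$, and $p^\circ(\sqrt n\,u)\le1$ for $u\in W$. So $f$ fits the configuration $z_v=e^{-\delta}v$, $y_u=e^{-\delta}\sqrt n\,u$. Here $e_{uv}=1-e^{-2\delta}\le2\delta$, and

$$\Phi\le\Phi_{W,V}\le8\delta N^2=\theta N/25.$$

This configuration lies in $\Omega$. By Propositions 4.1 and 5.1, some Euclidean norm fits a configuration in $\Omega$.

In coordinates which are orthonormal for that norm, the corresponding matrix on $I\times J$ is $M=YZ^T$, where all rows of $Y$ and $Z$ have length at most one. The sum of the singular values of $M$ is then at most $\|Y\|_F\|Z\|_F\le N$. By (5.4), it is at least

$$\frac{4n\sigma}5=\frac25\sqrt n\,N>N.$$

This contradiction completes the proof. ■

*Remark 5.1:* The decisive point is that $M$ keeps rank $n$, which leaves no spare dimension for $H$. In $\mathbb R^{n+1}$ the conclusion fails: by Proposition 2.1, $B_p\times[-1,1]$ belongs to $\mathcal K_{n+1}$. For this reason the bound does not pass from one dimension to the next. We do not know whether $\sqrt n\,\delta_n$ is bounded away from zero over all $n\ge4$.

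## 6. SYNTHESIS FROM BALLS WHICH ARE NOT CENTERED

A *gauge* is a finite nonnegative sublinear function on $X$. Gauges are stable under $+$ and $\Delta$, and we keep the notation $B_f=\{f\le1\}$. A *round* gauge is one whose unit ball is a ball of $(X,|\cdot|)$, with any center, containing the origin in its interior.

PROPOSITION 6.1: *In every dimension, each gauge which is positive outside the origin is a limit, for the metric $d$, of gauges built from round ones by $+$ and $\Delta$. In particular, this holds for every norm.*

*Proof:* For a linear form $\ell$, write $\ell^+:=\ell\vee0$. Let $\mathcal D$ be the set of gauges $p$ with the following property: for every $\lambda>1$, there is a gauge $h$, built from functions $\ell^+$ by $+$ and $\Delta$, such that $p/\lambda\le h\le\lambda p$. By monotonicity and homogeneity, $\mathcal D$ is stable under both operations and under positive multiples.

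We show, by induction on $r$, that

$$p=0\vee\ell_1\vee\dots\vee\ell_r\in\mathcal D.$$

The forms may be taken nonzero and distinct. If they are all positive multiples of one form, then $p$ is itself some $\ell^+$. Otherwise, choose $x$ such that $p(x)>0$, $p(-x)>0$, and the numbers $\ell_i(x)$ are distinct. The points $a_1:=x/p(x)$ and $a_2:=-x/p(-x)$ satisfy

$$t_1a_1+t_2a_2=0\quad\text{for some }t_1,t_2>0\text{ with }t_1+t_2=1.$$

For $j=1,2$, exactly one index $i(j)$ has $\ell_{i(j)}(a_j)=1$, and the other forms are smaller than $1$ at $a_j$. By the induction hypothesis, for every $k>0$ the gauge

$$g_j:=k\,\ell_{i(j)}^++\max_{i\ne i(j)}\frac{\ell_i^+}{1-\ell_i(a_j)}$$

belongs to $\mathcal D$. On $B_p-a_j$, the first term vanishes and the second is at most $1$. On $a_j+B_{g_j}$, one has $\ell_{i(j)}\le1+1/k$, and $\ell_i\le1$ for the other indices. Thus

$$B_p\subset a_j+B_{g_j}\subset(1+1/k)B_p.$$

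Multiply by $t_j$ and add. The translations cancel, and one gets

$$\frac p{1+1/k}\le(g_1/t_1)\,\Delta\,(g_2/t_2)\le p.$$

Since $k$ is arbitrary, $p\in\mathcal D$.

Polyhedral gauges are dense among the gauges which are positive outside the origin. So it remains to approximate a gauge $h$ of this kind which is built from functions $\ell^+$. Each $\ell^+$ is a decreasing pointwise limit of round gauges. Indeed, one can use increasing balls in $\{\ell\le1\}$ tangent to its boundary at the point nearest to the origin, or increasing centered balls if $\ell=0$.

Both $+$ and $\Delta$ commute with decreasing pointwise limits. Substituting these round gauges in the expression of $h$ therefore gives a sequence which decreases to $h$. By Dini's theorem the convergence is uniform on the unit sphere, and hence holds for $d$. ■

## REFERENCES

1. K. Ball, An elementary introduction to modern convex geometry, In *Flavors of Geometry*, MSRI Publ., *31*, Cambridge Univ. Press, 1997, pp. 1-58.
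2. E. D. Bolker, A class of convex bodies, *Trans. Amer. Math. Soc.*, 1969, *145*, pp. 323-345.
3. A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, *Proc. London Math. Soc.*, 1997, *75*, pp. 436-480.
4. P. J. Cameron, J. J. Seidel, Quadratic forms over GF(2), *Indag. Math.*, 1973, *35*, pp. 1-8.
5. N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices, *Combinatorica*, 2007, *27*, pp. 439-463.
6. W. Meyer, Indecomposable polytopes, *Trans. Amer. Math. Soc.*, 1974, *190*, pp. 77-86.
7. V. Milman, L. Rotem, Non-standard constructions in convex geometry: geometric means of convex bodies, In *Convexity and Concentration*, Springer, 2017, pp. 361-390.
8. I. Molchanov, Continued fractions built from convex sets and convex functions, *Commun. Contemp. Math.*, 2015, *17*, 1550003.
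9. I. Molchanov, M. Reitzner, *Polar–Minkowski continued fractions*, arXiv:2612.09650, 2026.
10. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, 1970.
11. R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, 2nd ed., Cambridge Univ. Press, 2014.
12. R. Schneider, F. E. Schuster, Rotation invariant Minkowski classes of convex bodies, *Mathematika*, 2007, *54*, pp. 1-13.
13. A. Seeger, Direct and inverse addition in convex analysis and applications, *J. Math. Anal. Appl.*, 1990, *148*, pp. 317-349.
14. A. Seeger, M. Volle, On a convolution operation obtained by adding level sets: classical and new results, *RAIRO Recherche opérationnelle*, 1995, *29*, pp. 131-154.
15. G. C. Shephard, Decomposable convex polyhedra, *Mathematika*, 1963, *10*, pp. 89-95.
16. G. C. Shephard, Approximation problems for convex polyhedra, *Mathematika*, 1964, *11*, pp. 9-18.
17. Z. Smilansky, Decomposability of polytopes and polyhedra, *Geom. Dedicata*, 1987, *24*, pp. 29-49.
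18. L. Tartar, Compensated compactness and applications to partial differential equations, In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, Pitman, 1979, pp. 136-212.
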